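# THE PRICE OF ALLOCATING IN ADVANCE IN THE CONSTRUCTION OF MONOTONE RELIABILITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system is to be assembled from n independent components, and component i will function with probability $P_i(x)$ if x dollars are spent on it. A builder with A dollars who sees each outcome before the next decision can often do better than one who must commit in advance. We ask how much extra money removes this advantage altogether.

With every monotone system we associate a combinatorial number h. When each $\log(1-P_i)$ is convex, a single advance allocation of hA dollars is at least as reliable as every sequential policy, whatever set of components functions at the outset. For no system can h be lowered in this statement. Without convexity, 2hA dollars suffice.

We also consider, under convexity, the case in which nothing functions at the outset and components may be duplicated in parallel. Let k be the size of a largest minimal path set. The least factor is then exactly k if the minimal path sets are the bases of a matroid, and it is at least k+1 otherwise. In this setting the factor for the complete network on ν nodes is ν−1 if all nodes are to be connected, and ν(ν−1)/2 if two given nodes are to be connected.

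## 1. Introduction.

A system has components $1,\dots,n$. We write $\varphi(Z)=1$, and call Z a path set, if the system functions when Z is the set of functioning components. Otherwise $\varphi(Z)=0$. We assume that φ is nondecreasing and not constant. Each component may be attempted once. If x dollars are spent on component i, it functions with probability $P_i(x)$, independently of the others. The *response* $P_i$ is nondecreasing and right-continuous, with $P_i(0)=0$. We call it DFR (decreasing failure rate) if $P_i<1$ and $\log(1-P_i)$ is convex.

A set W of components, possibly empty, functions from the outset. A sequential policy knows W and chooses each component and each investment in the light of earlier outcomes. Let $S_W(A)$ be the supremum of the probability of a functioning system over policies that never spend more than A. Let $R_W(x)$ be the probability of a functioning system under a fixed allocation $x=(x_1,\dots,x_n)$. Our problem is to find how large $\sum x_i$ must be in order that $R_W(x)\ge S_W(A)$.

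Derman, Lieberman and Ross [1] proved that for a k-out-of-n system with a common DFR response, and W empty, no extra money is needed. We determine what remains of this conclusion for other systems. The closest later work known to me is that of Wang, Gupta and Williams [6], who use enlarged budgets to match sequential success probabilities in threshold problems of the k-out-of-n type with fixed prices. Other comparisons concern expected submodular rewards [7] or expected testing costs [8], rather than the probability of a functioning system.

The layers used below generalize a familiar device, the repeated removal of a greedy spanning forest or basis. It underlies the connectivity certificates of Nagamochi and Ibaraki [2] and the fault-tolerant constructions for matroids in [4] and [5]. Goemans and Vondrák [3] treat a related covering problem with random failures. Our contributions are the extension of this device to all monotone systems, the proof that it loses nothing against any sequential policy, and the lower bounds.

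Section 2 defines the number h and treats trials of equal price. Section 3 proves the bounds hA for DFR responses and 2hA for arbitrary responses. It also shows that h is best possible for every system if one allocation is to serve for all W. Section 4 takes W empty, permits parallel duplicates, and obtains the characterization of matroids. Section 5 computes the factor in that setting for several kinds of networks.

## 2. The Case of Equal Prices.

We write $Z+i$ and $Z-i$ for the addition and removal of an element. The *pivotal set* of Z is

$$D(Z)=\{i:\ \varphi(Z)=0,\ \varphi(Z+i)=1\}.$$

Say that a set T of components *covers* i if every pivotal set containing i meets T. A set covers each of its own members, and covering is preserved when T is enlarged. Covering is also transitive: if T covers every member of T′, and T′ covers i, then T covers i.

A sequence of components is *irredundant* if no term is covered by the set of its predecessors. The *height* h of the system is the greatest length of an irredundant sequence. Thus h is the largest integer for which there are components $i_1,\dots,i_h$ and sets $W_1,\dots,W_h$ with

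$$i_a\in D(W_a),\qquad i_1,\dots,i_{a-1}\notin D(W_a)\qquad(a=1,\dots,h).\tag{1}$$

Clearly $1\le h\le n$.

In this section money is replaced by a finite collection of independent *trials*, each of unit price. Trial e belongs to a component $i(e)$ and succeeds with probability $p_e$. Several trials may belong to one component. A component functions if it lies in W or if one of its performed trials succeeds. A set of trials covers e if their components cover $i(e)$.

Fix m, and list the trials in nonincreasing order of $p_e$. Start with empty *layers* $L_1,\dots,L_m$. Go through the list, and put each trial into the first layer that does not yet cover it. If every layer covers it, reject it.

The components of a layer, in order of entry, form an irredundant sequence. Hence $|L_s|\le h$ for each s. The order of the list also gives the following property.

> (2) Suppose that e is rejected or lies in a layer of index greater than s. Then every pivotal set containing $i(e)$ contains $i(f)$ for some $f\in L_s$ with $p_f\ge p_e$.

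**Proposition 1:** For every W, performing the at most hm trials in $L_1\cup\dots\cup L_m$ yields a functioning system with probability at least that of any sequential policy that performs at most m trials.

**Proof:** By conditioning on any randomization, we may restrict attention to deterministic policies.

Let Z be a set of components, J a subset of $\{1,\dots,m\}$, and E a set of trials. Call the layers $L_s$, $s\in J$, *live*. Call $(Z,J,E)$ a *position* if

(a) E contains all the live layers, and

(b) every other trial in E is rejected or lies in a layer whose index exceeds all members of J.

Let $Q(Z,J)$ be the probability of a functioning system when we start from Z and perform all trials of the live layers. We claim that, in any position, a policy that starts from Z and performs at most $|J|$ trials from E succeeds with probability at most $Q(Z,J)$. The proposition is the case in which $Z=W$, all layers are live, and E contains all trials.

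We use induction on $|J|$. A policy that performs no trial succeeds with probability $\varphi(Z)\le Q(Z,J)$. This settles $|J|=0$. Otherwise let e be the first trial performed.

*Case 1: e lies in a live layer $L_s$.* Perform the whole of $L_s$, and add the components of its successful trials to Z, obtaining Z′. Crediting these successes to the policy can only help it. Given the outcomes in $L_s$, the rest of the policy performs at most $|J|-1$ trials from $E\setminus L_s$. Also, $(Z',J-s,E\setminus L_s)$ is a position. By induction the probability of success is at most

$$\mathbb E\,Q(Z',J-s)=Q(Z,J).$$

*Case 2: e lies in no live layer.* Let s be the largest member of J. Let $Z'=Z+i(e)$ if e succeeds, and $Z'=Z$ otherwise. Then $(Z',J-s,E-e)$ is a position: the trials of $L_s$ remain available to the policy, and they satisfy (b) by the choice of s. By induction it is enough to show that

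$$\mathbb E\,Q(Z',J-s)\le Q(Z,J).\tag{3}$$

Condition on the outcomes in the layers indexed by $J-s$. These are independent of e and of $L_s$. Let Y consist of Z and the components obtained from those layers.

If $\varphi(Y)=1$, both sides of (3) have conditional value 1. If $\varphi(Y)=0$ and $i(e)\notin D(Y)$, the left side has conditional value 0. If $i(e)\in D(Y)$, the left side has conditional value $p_e$. In that case (b) and (2) supply a trial $f\in L_s$ with $i(f)\in D(Y)$ and $p_f\ge p_e$. The success of f makes the system function, so the right side has conditional value at least $p_e$. This proves (3). ∎

**Remarks:**

(i) The layers do not depend on W, and they depend on the probabilities only through their order.

(ii) With one trial for each component, Proposition 1 is a statement about monotone Boolean functions of independent bits. If the aim is to find a set of ones certifying the value 1, then m adaptive queries can be replaced by hm fixed queries with no loss in the probability of success.

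## 3. The General Case.

We now return to arbitrary investments.

**Theorem 1:** Consider a system of height h, and let $A>0$.

(a) If all responses are DFR, there is an allocation x with $\sum x_i\le hA$ such that

$$R_W(x)\ge S_W(A)\quad\text{for every } W.\tag{4}$$

(b) For arbitrary responses there is an allocation with $\sum x_i\le 2hA$ satisfying (4).

**Proof:** Fix an integer $r\ge2$, and put $\ell=A/r$ and $m=r+n$. Define

$$\bar P_i=\min(P_i,\,1-1/r),\qquad H_i=-\log(1-\bar P_i).$$

Replacing each $P_i$ by $\bar P_i$ changes the success probability of any policy by at most $n/r$. Indeed, the two experiments can be coupled so that, as long as they have agreed, the next outcomes differ with probability at most $1/r$. Note that $H_i$ is concave when $P_i$ is DFR.

Let $G_i(0),\dots,G_i(r)$ be the least concave majorant of the sequence $H_i(j\ell)$, $j=0,\dots,r$. It is nondecreasing, with $G_i(0)=0$ and $G_i(r)=H_i(A)$. Give component i the trials $(i,1),\dots,(i,r)$, where $(i,j)$ succeeds with probability

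$$1-\exp\{-(G_i(j)-G_i(j-1))\}.$$

These probabilities are nonincreasing in j. The first j trials contain a success with probability $1-e^{-G_i(j)}\ge\bar P_i(j\ell)$.

Any policy with budget A and responses $\bar P_i$ can be imitated with these trials. When it invests y in component i, perform the first $\lceil y/\ell\rceil$ trials of i. If none succeeds, report a failure to the policy. If one succeeds, report a success with the conditional probability that makes the overall chance of this report equal to $\bar P_i(y)$. Every component reported to function does function, and at most $r+n=m$ trials are used.

Now form the m layers of Section 2, breaking ties in the list lexicographically in $(i,j)$. Once a trial of i has been rejected, all later trials of i are rejected too. Thus the accepted trials of i are its first $j_i$, where $\sum j_i\le hm$. By Proposition 1, any allocation with

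$$H_i(x_i)\ge G_i(j_i)\quad\text{for all } i\tag{5}$$

satisfies

$$R_W(x)\ge S_W(A)-n/r\quad\text{for all } W.\tag{6}$$

In case (a) we have $G_i(j)=H_i(j\ell)$ for all j. Hence $x_i=j_i\ell$ satisfies (5), and $\sum x_i\le hA(1+n/r)$.

In case (b), call i *exceptional* if $G_i(j_i)>H_i(j_i\ell)$. We show that there are at most h exceptional components. If i is exceptional, then $0<j_i<r$ and $G_i$ has equal increments on the two sides of $j_i$. The trials $(i,j_i)$ and $(i,j_i+1)$ are therefore adjacent in the list. The first enters some layer $L_s$, and the second is rejected.

Suppose that $s<m$. The placement of $(i,j_i)$ leaves $L_m$ unchanged, so $L_m$ covered i just before that placement. At that moment every member of $L_m$ was covered by $L_s$. By transitivity $L_s$ covered i, which is a contradiction. Hence $s=m$. Every exceptional component thus has a trial in $L_m$, and $|L_m|\le h$.

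Put $x_i=A$ for exceptional i, and $x_i=j_i\ell$ for the others. Then (5) holds, and $\sum x_i\le hA(2+n/r)$.

Finally, in either case, let $r\to\infty$ along a subsequence on which the allocations $x^{(r)}\in[0,A]^n$ converge to some x. Monotonicity and right-continuity give $\limsup P_i(x_i^{(r)})\le P_i(x_i)$. Reliability is continuous and nondecreasing in the component probabilities, so (6) yields (4). ∎

The factor in part (a) is exact for each individual system.

**Theorem 2:** Consider any system of height h, and let $b<h$. There are responses $P_i(x)=1-e^{-\lambda_i x}$ for which no allocation with $\sum x_i\le b$ satisfies (4) with $A=1$.

**Proof:** Take $i_a$ and $W_a$ as in (1). For small $\varepsilon>0$, give $i_a$ the rate $\varepsilon^{h+a}$, and give every other component the rate $\varepsilon^{2h+1}$. Starting from $W_a$, a policy can put its dollar into $i_a$. Hence

$$S_{W_a}(1)\ge 1-\exp(-\varepsilon^{h+a}).$$

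For a fixed allocation to succeed from $W_a$, either a member of $D(W_a)$ must be built successfully, or at least two components must be. By (1), the members of $D(W_a)$ other than $i_a$ have rates at most $\varepsilon^{h+a+1}$. Two successes have probability $O(\varepsilon^{2h+2})$. Therefore, uniformly over allocations of total at most b,

$$R_{W_a}(x)\le \varepsilon^{h+a}\,\bigl(x_{i_a}+O(\varepsilon)\bigr).$$

Thus (4) forces $x_{i_a}\ge1-O(\varepsilon)$ for each a. The $i_a$ are distinct, so this is impossible when ε is small. ∎

**Remarks:**

(i) One may regard W as the set of survivors of a shock, with any joint distribution that is independent of the construction outcomes. Under DFR responses, hA dollars spent on spares before the shock are then as good as A dollars spent sequentially after inspecting the damage. The distribution of the shock need not be known.

(ii) For arbitrary responses, the two theorems place the best factor in (4) between h and 2h. I have not determined its exact value.

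## 4. The Case of an Empty Start.

Theorem 2 makes use of several initial sets. We now take $W=\emptyset$, as in [1], and write

$$S(A)=S_\emptyset(A),\qquad N(A)=\sup\Bigl\{R_\emptyset(x):\ \sum x_i\le A\Bigr\}.$$

A *redundant version* of φ is obtained by replacing each component by a parallel group of one or more copies. Each copy is a component of the new system, with its own response. Let $c(\varphi)$ be the infimum of the numbers b such that

$$N(bA)\ge S(A)$$

for every redundant version of φ, all DFR responses, and all $A>0$.

We call φ a *spanning system* if its minimal path sets are the bases of a matroid. This means that for any minimal path sets B and B′, and any $e\in B\setminus B'$, there is an $e'\in B'\setminus B$ such that $B-e+e'$ is a minimal path set [9]. Examples are the k-out-of-n systems, networks in which all nodes must be connected, and collections of vectors that must span a given space.

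**Theorem 3:** Let k be the largest size of a minimal path set of φ.

(a) We have $k\le c(\varphi)\le h$. The lower bound holds even if all responses must equal $1-e^{-\min(x,1)}$.

(b) If φ is a spanning system, then $c(\varphi)=h=k$.

(c) If φ is not a spanning system, then $c(\varphi)\ge k+1$.

**Proof:** (a) The pivotal sets of a redundant version are obtained from those of φ by replacing each component by all its copies. The height is therefore unchanged, and Theorem 1 gives $c(\varphi)\le h$.

For the lower bound, take a minimal path set B of size k. Replace each of its members by $m\ge k$ copies, leave the other components single, and let $A=m$. Use the stated response throughout.

Consider the policy that spends one dollar on each copy in turn and moves to the next group after each success. It fails only if m independent attempts, each failing with probability $e^{-1}$, include at least $m-k+1$ failures. Hence

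$$1-S(m)\le\binom m{k-1}e^{-(m-k+1)}.$$

A fixed allocation of bm dollars gives some group at most $bm/k$. That group fails with probability at least $e^{-bm/k}$. Independently, all components outside B fail with probability at least $e^{-n}$. Since B is minimal, these two events together make the system fail. Thus

$$1-N(bm)\ge e^{-n-bm/k}.$$

If $b<k$, it follows that $N(bm)<S(m)$ for large m.

(b) In a spanning system of rank k, the set $D(Z)$ is empty unless Z has rank $k-1$. In that case it is the complement of the span of Z. So (1) implies that no $i_a$ lies in the span of its predecessors. Hence $h\le k$, and (a) completes the proof.

(c) We first note that the exchange property fails for some triple $B,B',e$ with $|B|=k$. Suppose it did not. Starting from a minimal path set of size k, repeated exchanges would lead to a minimal path set of size k inside any given minimal path set B′. All minimal path sets would then have size k, and the exchange property would hold without exception.

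Fix such a triple, and let $U=B\cup B'$. Assign positive weights $w_i$ to the members of $U-e$, and write $w(Y)$ for the total weight of Y. Choose the weights so that distinct subsets of $U-e$ have distinct weights, $w(B-e)<1$, and $w_i>1$ on $B'\setminus B$.

Let C be the lightest path set contained in $U-e$. It exists because $B'\subseteq U-e$, and it is a minimal path set. Since $B-e$ is not a path set, C contains a member of $B'\setminus B$. Therefore

$$w(C)>1,\qquad |B\cup C|\ge k+1.$$

Put $w_e=w(C)-w(B-e)>0$, so that $w(B)=w(C)$. A path set in U that contains e and differs from B must meet $B'\setminus B$. Its weight exceeds $w_e+1>w(B)$. Hence B and C are the only path sets of least weight in U. Moreover, by the choice of the triple, C is not obtained from B by exchanging a single element.

Let Z contain each $i\in U$ independently with probability $\varepsilon^{w_i}$, and let it contain nothing outside U. For $Y\subseteq U$ we have $\Pr(Z=Y)\sim\varepsilon^{w(Y)}$ as $\varepsilon\to0$. List the members of $B\cup C$ in nondecreasing order of weight.

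Fix $i\in B\cup C$. Given that $i\in D(Z)$, the path set $Z+i$ equals B or C with probability tending to 1. When it does, let j be any other listed member of $D(Z)$. The path set $Z+j$ differs from $Z+i$ by a single exchange, so it is neither B nor C. It is therefore heavier, which means that $w_j>w_i$.

Thus, given that i is pivotal, it is the first pivotal component in the list with probability tending to 1. Lemma 1 below now gives $c(\varphi)\ge|B\cup C|\ge k+1$. ∎

It remains to prove the lemma, which will also be used in Section 5.

**Lemma 1:** Let Z contain each component i independently with probability $\pi_i<1$. Let $i_1,\dots,i_t$ be distinct components, and put

$$\beta_a=\Pr\{i_a\in D(Z)\},\qquad \gamma_a=\Pr\{i_a\in D(Z),\ i_1,\dots,i_{a-1}\notin D(Z)\}.$$

If all $\beta_a$ are positive, then

$$c(\varphi)\ge\sum_{a=1}^t\gamma_a/\beta_a .$$

**Proof:** Let $0<\theta<1/n$. Give each component i a first copy with response $1-(1-\pi_i)^{\min(x/\theta,\,1)}$. Give each $i_a$ a second copy with response $1-e^{-\theta x/\beta_a}$. All these responses are DFR. Let $A=1$ and $\rho=\mathbb E\,\varphi(Z)$.

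A sequential policy can spend θ on every first copy, obtaining a set distributed as Z. If some $i_a$ is pivotal, it spends the remaining $1-n\theta$ on the second copy of the earliest such component. As $\theta\to0$, this gives

$$S(1)\ge\rho+\theta\sum_a\gamma_a/\beta_a-O(\theta^2).$$

Now take a fixed allocation of total at most b, and let $x_a$ be the amount spent on the second copy of $i_a$. We only help it by letting each first copy function with its largest possible probability $\pi_i$. The system can then function only if Z is a path set, or the second copy of some $i_a\in D(Z)$ functions, or at least two second copies function. Its reliability is therefore at most

$$\rho+\sum_a\beta_a\frac{\theta x_a}{\beta_a}+O(\theta^2)\le\rho+\theta b+O(\theta^2),$$

uniformly in the allocation. If $b<\sum\gamma_a/\beta_a$, then $N(b)<S(1)$ for small θ. ∎

**Remarks:**

(i) Theorem 3 marks a limit to the result of [1]. With a common DFR response, a series system of k components gains nothing from sequential construction. Once its components may be duplicated in parallel, an advance allocation can require nearly k times the budget. Under DFR responses, no spanning system of rank k requires more, however large n is and however unequal the responses are.

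(ii) In a spanning system, T covers i exactly when i lies in the span of T. The layers are then produced by successive runs of the greedy algorithm.

(iii) For a spanning system, the allocation of Theorem 1 makes the rank of the functioning set stochastically at least as large as under any sequential policy with budget A. To see this, fix $1\le j\le k$ and consider the system that requires rank at least j. Its nonempty pivotal sets are complements of flats. If such a set contains i, it meets every set that spans i. So (2) holds for this system with the same layers, and the proofs of Proposition 1 and Theorem 1 apply with the same allocation.

## 5. Networks.

In this section the components are the edges of a network. The first result shows that weakening the requirement on the system can greatly increase the value of sequential information.

**Proposition 2:** Consider the complete network on $\nu\ge2$ nodes.

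(a) If all nodes must be connected, then $c(\varphi)=h=\nu-1$.

(b) If two given nodes s and t must be connected, then $c(\varphi)=h=\nu(\nu-1)/2$.

**Proof:** Part (a) is Theorem 3(b) for the matroid of spanning trees. It holds for every connected network on ν nodes.

For (b), we have $c(\varphi)\le h\le n=\nu(\nu-1)/2$. To apply Lemma 1, list first the edges that meet neither s nor t, then those that meet exactly one of them, and last the edge st. Let Z contain each edge of the second kind independently with probability ε, and no other edges. Each of the following statements holds with conditional probability tending to 1 as $\varepsilon\to0$.

Given that an edge uv of the first kind is pivotal, Z is $\{su,vt\}$ or $\{sv,ut\}$, and then no other edge of the first kind is pivotal. Given that an edge su of the second kind is pivotal, $Z=\{ut\}$, and then only su and st are pivotal. The edge ut is treated symmetrically. Given that st is pivotal, Z is empty, and then no other edge is pivotal.

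Hence $\gamma_a/\beta_a\to1$ for every edge, and $c(\varphi)\ge n$. ∎

A series-parallel system is one built from distinct components by repeated series and parallel connection. Call it *reduced* if no two single components are directly in parallel. Every series-parallel system is a redundant version of a reduced one.

**Proposition 3:** A reduced series-parallel system with n components has $c(\varphi)=h=n$.

**Proof:** Let Z contain each component independently with probability ε. By Lemma 1 and the bound $c(\varphi)\le h\le n$, it suffices to list all components so that each ratio $\gamma_a/\beta_a$ tends to 1 as $\varepsilon\to0$. We do this by induction on the construction of the system. For a single component there is nothing to prove.

For a series connection, concatenate the lists of the parts. A component is pivotal exactly when it is pivotal in its own part and all other parts function. In that event no component of another part is pivotal. By independence, the ratios are the same as in the parts.

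For a parallel connection, we may take each branch to be either a single component or a series connection of at least two parts. At most one branch is a single component. Concatenate the lists, placing that branch last.

A component is pivotal exactly when it is pivotal in its own branch and all other branches fail. Each earlier branch is a series connection, so it can contain a pivotal component only if it meets Z. Given that the branch fails, this has probability $O(\varepsilon)$. By independence, each ratio differs by $O(\varepsilon)$ from its value within its own branch, and so it tends to 1. ∎

Thus $c(\varphi)=h$ for spanning systems, reduced series-parallel systems, and complete two-terminal networks. For an arbitrary system that is not a spanning system, I have proved only that $k+1\le c(\varphi)\le h$.

## REFERENCES

[1] C. Derman, G. J. Lieberman and S. M. Ross, "Optimal Allocations in the Construction of k-Out-of-n Reliability Systems," *Management Science* 21 (1974), 241–250.

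[2] H. Nagamochi and T. Ibaraki, "A Linear-Time Algorithm for Finding a Sparse k-Connected Spanning Subgraph of a k-Connected Graph," *Algorithmica* 7 (1992), 583–596.

[3] M. X. Goemans and J. Vondrák, "Covering Minimum Spanning Trees of Random Subgraphs," *Random Structures and Algorithms* 29 (2006), 257–276.

[4] D. Dey and T. Kavitha, "Low-Cost Arborescence Under Edge Faults," arXiv:2605.13800 (2026).

[5] M. Kundu, S. Nandi and S. Saurabh, "When Elements Fail: Weighted Fault-Tolerant Matroid Bases," arXiv:2611.16333 (2026).

[6] W. Wang, A. Gupta and J. Williams, "Probing to Minimize," arXiv:2111.01955 (2021).

[7] D. Bradac, S. Singla and G. Zuzic, "(Near) Optimal Adaptivity Gaps for Stochastic Multi-Value Probing," arXiv:1902.01461 (2019).

[8] M. A. Nielsen, L. Rohwedder and K. Schewior, "Non-Adaptive Evaluation of k-of-n Functions: Tight Gap and a Unit-Cost PTAS," arXiv:2507.05877 (2025).

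[9] J. Oxley, *Matroid Theory*, second edition, Oxford University Press, 2011.
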